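# A polylogarithmic iteration bound for outer approximation with constraints of finite rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the outer approximation scheme of Burachik and Lopes for variational inequalities with a maximal monotone operator on $\mathbb R^n$ and convex constraints $g(x,y)\le 0$, $y\in Y$. We assume that the subproblems have solutions, and either that the interior of the operator's domain meets the feasible set or that the hypotheses of those authors hold. Suppose the functions $g(x,\cdot)$ span a space of finite dimension $r$, as happens when $g$ is a polynomial in $x$ or in $y$. If each subproblem returns its least-norm solution, the scheme reaches a point with violation at most $\varepsilon(1+\|x\|)$ in $O(\log^m(1/\varepsilon))$ iterations, where $m=\min\{n,r-1\}$. The exponent is optimal. The bound is independent of the operator and needs neither a bounded feasible set nor a Slater point. In finite rank, a nonempty bounded solution set also keeps the iterates bounded. In infinite rank this is false, contrary to a published claim. For constraints of any rank that are $C^\infty$ in $x$, bounded least-norm runs without additive errors reduce the best violation faster than every power of the iteration count. Finally, if unbounded solution sets are allowed, no oracle method finds the optimal value of every solvable linear semi-infinite program in $\mathbb R^3$, even in the limit.

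**Mathematical subject classification:** 90C34, 47H05, 47J20, 90C60.

**Key words:** maximal monotone operators, semi-infinite programs, outer approximation, iteration complexity.

## 1 Introduction

Let $Y\subset\mathbb R^p$ be compact, and let $g:\mathbb R^n\times Y\to\mathbb R$ be continuous and convex in its first argument. Put

$$G(x):=\max_{y\in Y}g(x,y),\qquad \Omega:=\{x\in\mathbb R^n\mid G(x)\le0\},$$

and suppose $\Omega\neq\emptyset$. For a maximal monotone operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$, the problem $VIP(T,\Omega)$ asks for $x^*\in\Omega$ and $u^*\in T(x^*)$ with

$$\langle u^*,x-x^*\rangle\ge0\qquad\text{for all }x\in\Omega. \tag{1.1}$$

Its solution set is written $S^*$. The case $T=\partial f$ corresponds to convex semi-infinite programming.

The basic outer approximation method solves (1.1) with finitely many of the constraints, adds one that is most violated at the solution, and repeats. It descends from the cutting plane methods of Cheney and Goldstein [7] and Kelley [10]. Blankenship and Falk [3] formulated it for semi-infinite programs, and Burachik and Lopes [4] extended it to (1.1). The classical analysis takes place on a compact set. The purpose of [4] was to replace that assumption by boundedness of $S^*$, and its closing section points to the growing size of the subproblems as the remaining difficulty. We address both matters: whether the method works on unbounded sets, and how many constraints it accumulates.

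Later work treats unbounded sets by regularization [5] or by additional hypotheses [9]. For the number of iterations, the standard estimate is a packing bound of order $\varepsilon^{-n}$, which requires a bounded set and uniformly Lipschitz constraints [11]. A rate $O(1/k)$ is available for strongly convex objectives [13], and a modified method converges quadratically under local regularity assumptions [15]. Kelley's method can need exponentially many steps in the dimension [12, Section 3.3.2]. First-order methods for (1.1), which solve no relaxed problems, are developed in [16]. We know of no published polylogarithmic bound for the scheme of [4].

Our results are governed by the *rank* $r$ of $g$, the dimension of the span of the functions $g(x,\cdot)$. Statements 1–3 assume hypothesis $(H_1)$ of Section 2.4, which holds for instance when $T$ has full domain. As in [4], they concern runs whose subproblems have solutions.

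1. **Iteration bound.** Let $r<\infty$, and let the subproblems return least-norm solutions. Then at most $C\log^m(L/\varepsilon)$ consecutive iterates can satisfy $G(x)>\varepsilon(1+\|x\|)$, provided the additive error in choosing constraints is small relative to $\varepsilon$ (Theorem 4.4). Here $m=\min\{n,r-1\}$, and $L$ is any constant with $g(x,y)\ge-L(1+\|x\|)$. The constant $C$ depends only on $r$ and on the relative accuracy with which constraints are chosen. The exponent $m$ cannot be lowered (Theorem 4.6).

2. **Smooth constraints.** Let the rank be arbitrary, and consider a bounded least-norm run without additive errors. The smallest violation among the first $k$ iterates decays faster than every power of $k$ if $g$ is $C^\infty$ in $x$. It decays at a stretched exponential rate if $g$ is analytic in $x$ (Theorem 4.7).

3. **Boundedness.** If $r<\infty$ and $S^*$ is nonempty and bounded, every infinite run is bounded and approaches $S^*$ (Theorem 3.2). For $r=\infty$, the boundedness asserted in the proof of [4, Theorem 3.5] fails, even when every step has a unique outcome (Example 3.3).

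4. **Unbounded solution sets.** If $S^*$ is only assumed nonempty, no method that accesses the constraints through the exact oracles of Section 5 always approaches $S^*$. This holds already for $n=3$, constant $T$ and affine constraints (Theorem 5.2).

A variational inequality has no objective value with which to measure progress. We use instead that, after an arbitrarily small perturbation, monotonicity separates the convex hull of the past iterates from the current feasible set. At most $m$ constraints certify this separation. Few constraints can ever carry the largest weight in such a certificate, and cutting the run at those constraints shortens every certificate. Repeating this $m$ times gives the bound.

Section 2 collects the tools. Section 3 states the algorithm and treats boundedness. Section 4 contains the iteration bounds, and Section 5 deals with unbounded solution sets.

## 2 Theoretical preliminaries

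### 2.1 Maximal monotone operators

We write $D(T)$ for the domain of $T$ and $N_C$ for the normal cone operator of a closed convex set $C$. We use the following standard facts [2].

- The graph of $T$ is closed, and each set $T^{-1}(u)$ is convex.
- If $C\cap\operatorname{int}D(T)\ne\emptyset$, then $T+N_C$ is maximal monotone.
- If $A$ is maximal monotone and $\alpha>0$, then $A+\alpha I$ has a unique zero. If $A$ has a zero, the zero of $A+\alpha I$ converges to the least-norm zero of $A$ as $\alpha\downarrow0$.

The operator $T$ is *paramonotone* if $u\in T(x)$, $w\in T(z)$ and $\langle u-w,x-z\rangle=0$ together imply $u\in T(z)$ and $w\in T(x)$.

### 2.2 Rank and relative violation

**Definition 2.1.** Let $E\subset C(Y)$ be the linear span of $\{g(x,\cdot)\mid x\in\mathbb R^n\}$, with the supremum norm. The *rank* of $g$ is $\dim E$. The *relative violation* at $x$ is

$$\rho(x):=\frac{\max\{G(x),0\}}{1+\|x\|}.$$

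**Remark 2.2.** The rank is finite if $g$ is a polynomial in $x$ with coefficients that are continuous in $y$. It is also finite if $g$ is a polynomial or trigonometric polynomial of fixed degree in $y$, however it depends on $x$. Affine dependence on $y$, which is common in robust optimization, gives rank at most $p+1$. A convex semidefinite constraint, written as $g(x,y)=\langle F(x)y,y\rangle$ with $\|y\|=1$, has rank at most $p(p+1)/2$.

We fix $L>0$ such that

$$g(x,y)\ge-L(1+\|x\|)\qquad\text{for all }x,y. \tag{2.1}$$

Such a constant always exists. If $|g(x,y)|\le b$ for $\|x\|\le1$ and all $y$, convexity along the segment $[0,x]$ gives $g(x,y)\ge-2b\|x\|$ for $\|x\|\ge1$.

### 2.3 Polynomials

We use Wilhelmsen's form of Markov's inequality [18]. If a convex body $K$ contains a Euclidean ball of radius one and $f$ is a polynomial of degree at most $d$, then

$$\max_K\|\nabla f\|\le2d^2\max_K|f|. \tag{2.2}$$

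We call $g$ *$C^\infty$ in $x$* if all its $x$-derivatives exist and are continuous on $\mathbb R^n\times Y$. We call it *analytic in $x$* if every cube has a complex neighborhood to which all the $g(\cdot,y)$ extend holomorphically with a common bound.

On a fixed cube, the classical theorems of Jackson and Bernstein [17] give uniform approximations of $g(\cdot,y)$ by polynomials of degree $d$. The error is $O(d^{-q})$ for every $q$ in the first case, and $O(e^{-cd})$ for some $c>0$ in the second. Both estimates are uniform in $y$.

### 2.4 Assumptions

$(H_0)$ The set $S^*$ is nonempty and bounded.

$(H_1)$ At least one of the following holds:

- (a) $\Omega\cap\operatorname{int}D(T)\neq\emptyset$;
- (b) $\Omega\subset D(T)$, $T$ is paramonotone, and $S^*\ne\emptyset$.

The hypotheses of [4] imply $(H_0)$ and $(H_1)$(b). The next lemma contains the recession argument of [1, 4], with the feasibility condition that it needs made explicit.

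**Lemma 2.3.** *Assume $(H_1)$. Let $\alpha_k\to0$ and $\rho(x^k)\to0$, and suppose that*

$$\langle w+\alpha_kz,\,z-x^k\rangle\ge0\qquad\text{for all }z\in\Omega,\ w\in T(z). \tag{2.3}$$

*Then all accumulation points of $\{x^k\}$ lie in $S^*$. If $(H_0)$ also holds, then $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,S^*)\to0$.*

**Proof.** Let $\mathcal M$ be the set of $x$ with $\langle w,z-x\rangle\ge0$ for all $z\in\Omega$ and $w\in T(z)$. We claim that $S^*=\Omega\cap\mathcal M$. Monotonicity gives $S^*\subset\Omega\cap\mathcal M$. Conversely, let $x\in\Omega\cap\mathcal M$.

In case (a), the pair $(x,0)$ is monotonically related to the graph of the maximal monotone operator $T+N_\Omega$, so $x\in S^*$.

In case (b), take $x^*,u^*$ as in (1.1). Let $z=x+t(x^*-x)$ with $0<t<1$, and let $w\in T(z)$. Since $x\in\mathcal M$,

$$0\ge\langle w,z-x^*\rangle\ge\langle u^*,z-x^*\rangle\ge0.$$

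Thus $\langle u^*,x-x^*\rangle=0$, and paramonotonicity gives $u^*\in T(z)$. Letting $t\downarrow0$ gives $u^*\in T(x)$, so $x\in S^*$. This proves the claim.

Passing to the limit in (2.3) now proves the first assertion.

Assume $(H_0)$, and suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to\bar d$ along a subsequence. Fix $x^*\in S^*$ and $t>0$. Dividing (2.3) by $\|x^k\|$ gives $\langle w,\bar d\rangle\le0$ for all $w\in T(\Omega)$, so $x^*+t\bar d\in\mathcal M$. By convexity, for large $k$,

$$G\Big(x^*+\frac{t}{\|x^k\|}(x^k-x^*)\Big)\le \frac{t\max\{G(x^k),0\}}{\|x^k\|}\longrightarrow0 .$$

Hence $x^*+t\bar d\in\Omega$. So $S^*$ contains a ray, which contradicts $(H_0)$. The sequence is therefore bounded, and the first assertion gives $\operatorname{dist}(x^k,S^*)\to0$. $\square$

## 3 Outer approximation algorithm

Fix $\gamma\in(0,1]$ and a nonnegative sequence $\varepsilon_k\to0$. For a finite set $Y^k\subset Y$, let

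$$\Omega^k:=\{x\mid g(x,y)\le0\ \text{ for all }y\in Y^k\},$$

and write $(P^k)$ for $VIP(T,\Omega^k)$.

**Outer Approximation Scheme (OAS)**

**Step 0.** Choose a finite nonempty set $Y^1\subset Y$, and set $k=1$.

**Step 1.** Find a solution $x^k$ of $(P^k)$, with corresponding vector $u^k\in T(x^k)$.

**Step 2.** Choose $y^{k+1}\in Y$. If $G(x^k)>0$, the choice must satisfy

$$g(x^k,y^{k+1})\ge\gamma G(x^k)-\varepsilon_k .$$

**Step 3.** If $g(x^k,y^{k+1})\le-\varepsilon_k$, stop. Otherwise set $Y^{k+1}=Y^k\cup\{y^{k+1}\}$, increase $k$ by one, and go to Step 1.

A run is a *least-norm run* if each $x^k$ has least norm among the solutions of $(P^k)$. This is automatic when the subproblems have unique solutions.

**Remark 3.1.** The runs of the scheme in [4] are runs of (OAS) with $\gamma=1$. Relative errors in Step 2 are also considered in [13]. If the scheme stops, then $x^k\in\Omega$, and so $x^k\in S^*$. We shall often use the implication

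$$G(x^k)>\varepsilon\ \text{ and }\ \varepsilon_k\le\gamma\varepsilon/2\quad\Longrightarrow\quad g(x^k,y^{k+1})>\tfrac\gamma2\,G(x^k). \tag{3.1}$$

**Theorem 3.2.** *Let $g$ have finite rank. Then $\rho(x^k)\to0$ in every infinite run of (OAS). If $(H_0)$ and $(H_1)$ hold, the run is bounded and $\operatorname{dist}(x^k,S^*)\to0$.*

**Proof.** Fix $\varepsilon>0$, and consider the indices with $\rho(x^k)>\varepsilon$ and $\varepsilon_k\le\gamma\varepsilon/2$. For these, put $\xi_k=g(x^k,\cdot)/G(x^k)\in E$. By (2.1), $-L/\varepsilon\le\xi_k\le1$.

For two such indices $k<j$, we have $\xi_k(y^{k+1})>\gamma/2$ by (3.1). Also $\xi_j(y^{k+1})\le0$, because $x^j\in\Omega^{k+1}$. So the $\xi_k$ form a bounded, $\gamma/2$-separated family in a finite-dimensional space, and there are only finitely many of them. Hence $\rho(x^k)\to0$.

For $z\in\Omega\subset\Omega^k$ and $w\in T(z)$, we have $\langle w,z-x^k\rangle\ge\langle u^k,z-x^k\rangle\ge0$. Lemma 2.3 applies with $\alpha_k=0$. $\square$

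The hypothesis on the rank cannot be omitted.

**Example 3.3.** Write $x=(a,b)\in\mathbb R^2$, and let

$$T(a,b)=(b,-a)+\nabla\psi(a,b),\qquad\psi(a,b)=e^{b-a}+e^{-b-a}.$$

This operator is smooth and strictly monotone. Fix a convex $C^\infty$ function $\varphi$ that vanishes on $(-\infty,0]$ and satisfies $0<\varphi(t)\le t$ for $t>0$. For $k\ge1$, put $\theta_k=2^k/(8^k-1)$ and

$$p_k(x)=b-\theta_k(a-1),\qquad q_k(x)=b-\tfrac14 2^k-\tfrac34 4^{-k}a .$$

Choose $M_k>0$ with $M_{k+1}\varphi(5\cdot2^k/16)>8^k$. The constraint functions are

$$g_k=\varphi(p_k)+M_k\varphi(q_k),\qquad g_\infty=\varphi(b),\qquad g_0=\varphi(a-2)+\varphi(-a-2)+\varphi(-b-1).$$

Identify the indices $k,\infty,0$ with the real numbers $1/k,0,2$. On any compact set, $q_k<0$ for large $k$, and $p_k\to b$. So $g$ is $C^\infty$ in $x$. Moreover,

$$(1,0)\in\Omega\subset[-2,2]\times[-1,0].$$

Thus $S^*$ is a single point, and all hypotheses of [4] hold. No single constraint function is level-bounded, so the initialization in [4] permits starting with $g_1$ alone.

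Start this way, with $\gamma=1$ and $\varepsilon_k=0$. We claim that necessarily

$$x^k=(8^k,2^k),$$

and that iteration $k$ adds $g_{k+1}$. At this point, $p_i\le0$ for $i\le k$, and $p_i\le 2^k$ for all $i$. Also,

$$q_i(x^k)=2^k\big(1-\tfrac14 2^{i-k}-\tfrac34 4^{k-i}\big).$$

This equals $5\cdot2^k/16$ for $i=k+1$ and is nonpositive for all other $i$. Hence $x^k$ satisfies the constraints $g_1,\dots,g_k$. Furthermore $g_{k+1}(x^k)>8^k$, while every other constraint function is at most $8^k$ at $x^k$.

It remains to check that $x^k$ solves $(P^k)$. At $x^k$ we have $-1/2<\psi_a<0<\psi_b<1$. Therefore $-T(x^k)$ is a positive multiple of $(-\theta,1)$, where

$$\theta=\frac{2^k+\psi_a}{8^k-\psi_b}\in\big[\tfrac34 4^{-k},\,\theta_k\big].$$

So $-T(x^k)$ is a nonnegative combination of $\nabla p_k$ and $\nabla q_k$. Both $p_k$ and $q_k$ vanish at $x^k$ and are nonpositive on $\Omega^k$. Thus $x^k$ solves $(P^k)$, and it is the only solution by strict monotonicity. The run has no accumulation point.

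**Remark 3.4.** The proof of [4, Theorem 3.5] claims that the iterates are bounded. It applies its inequality (3.16), a lower limit over all ways of tending to infinity, along one particular sequence, and this step is invalid. The statement of that theorem concerns only accumulation points. Example 3.3 does not contradict the statement, but shows that it can be vacuous.

## 4 Iteration bounds

In this section $r\in\{2,3,\dots,\infty\}$ is an upper bound on the rank of $g$, and

$$m:=\min\{n,r-1\}.$$

A *block* is a finite set of consecutive iteration indices.

The first lemma provides short certificates of separation. Using Helly's theorem to bound the number of relevant constraints is classical; see, e.g., [6].

**Lemma 4.1.** *Assume $(H_1)$. Let $J$ be a block of a least-norm run with $g(x^k,y^{k+1})>0$ for all $k\in J$. There are points $z^k\in\Omega^k$, $k\in J$, arbitrarily close to the $x^k$, with the following property. For each $j\in J$ with $j>\min J$, there are a set $I_j\subset\{i\in J\mid i<j\}$ with $|I_j|\le m$ and weights $\mu^j_i>0$ such that*

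$$\sum_{i\in I_j}\mu_i^j\,g(x,y^{i+1})>0\qquad\text{for all }x\in Q_j:=\operatorname{conv}\{z^k\mid k\in J,\ k<j\}. \tag{4.1}$$

**Proof.** The points $x^k$, $k\in J$, are distinct, since each violates a constraint that the later ones satisfy. We first choose the $z^k$ so that

$$z^j+t(x-z^j)\notin\Omega^j\qquad\text{for all }x\in Q_j,\ 0<t\le1. \tag{4.2}$$

In case (a) of $(H_1)$, let $z^k$ solve $VIP(T+\alpha I,\Omega^k)$, with vector $w^k\in(T+\alpha I)(z^k)$. The sets $\Omega^k$ are still those of the given run. As $\alpha\downarrow0$, we have $z^k\to x^k$. So for small $\alpha$ the $z^k$ are distinct and $g(z^k,y^{k+1})>0$. For $k<j$, strict monotonicity and $z^j\in\Omega^k$ give

$$\langle w^j,z^k-z^j\rangle<\langle w^k,z^k-z^j\rangle\le0 .$$

The function $\langle w^j,\cdot-z^j\rangle$ is thus negative on $Q_j$. It is nonnegative on $\Omega^j$, so (4.2) holds.

In case (b), take $z^k=x^k$. Suppose that $x=\sum_k\lambda_kx^k\in Q_j$ and that $x_t=x^j+t(x-x^j)\in\Omega^j$. Then $\langle u^j,x-x^j\rangle\ge0$, whereas

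$$\langle u^j,x^k-x^j\rangle\le\langle u^k,x^k-x^j\rangle\le0\qquad(k<j).$$

Both terms therefore vanish whenever $\lambda_k>0$. For these $k$, paramonotonicity gives $u^k\in T(x^j)$ and $u^j\in T(x^k)$. Since $T^{-1}(u^k)$ is convex, every point of the segment $[x^k,x^j]$ solves $(P^k)$. The least-norm rule then yields $\|x^k\|<\|x^j\|$. Since $T^{-1}(u^j)$ is convex and $\langle u^j,x_t-x^j\rangle=0$, the point $x_t$ solves $(P^j)$. But $\|x_t\|<\|x^j\|$, a contradiction. So (4.2) holds in this case too.

Now call $y\in Y^j$ *active* if $g(z^j,y)=0$. If some $x\in Q_j$ satisfied all active constraints, then (4.2) would fail for small $t$. So $Q_j$ and the sets $\{g(\cdot,y)\le0\}$, with $y$ active, have empty intersection. By Helly's theorem, some $n+1$ or fewer of these sets already have empty intersection. One of them is $Q_j$, since all the others contain $z^j$.

We thus have at most $n$ active constraint functions whose maximum is positive on the compact convex set $Q_j$. By the minimax theorem, some convex combination $\sum_y\mu_y\,g(\cdot,y)$ of them is positive on $Q_j$.

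If $r<\infty$, consider the evaluations $f\mapsto f(y)$ on $E$, with $y$ active. They all annihilate $g(z^j,\cdot)\ne0$, so they span a space of dimension at most $r-1$. By Carathéodory's theorem for cones, the same function $\sum_y\mu_y\,g(\cdot,y)$ can be written as a positive combination of at most $r-1$ of its terms.

Finally, discard the terms with $y\in Y^{\min J}$, which are nonpositive on $Q_j$. The remaining terms give (4.1). $\square$

For points $z^k$ as in Lemma 4.1, call a set $H\subset J$ *tame* if, for every $h\in H$,

$$|g(x,y^{h+1})|\le m\,G(x)\qquad\text{for all }x\in\operatorname{conv}\{z^k\mid k\in H,\ k\le h\}. \tag{4.3}$$

The content of (4.3) is the lower bound: the new constraint is not satisfied with a large slack at the earlier points. The next lemma is the main step.

**Lemma 4.2.** *In the setting of Lemma 4.1, suppose that every tame subset of $J$ has at most $P$ elements. Then $|J|\le(P+1)^m$.*

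**Proof.** Put $I_{\min J}=\emptyset$. We prove the following by induction on $q$:

> If $W\subset J$ is a block and $|I_j\cap W|\le q$ for all $j\in W$, then $|W|\le(P+1)^q$.

The lemma is the case $W=J$, $q=m$.

Let $a=\min W$, and let $j\in W$ with $j>a$. The set $\operatorname{conv}\{z^a,\dots,z^{j-1}\}$ lies in $\Omega^a$, so the terms of (4.1) with $i<a$ are nonpositive on it. Therefore

$$\sum_{i\in I_j\cap W}\mu_i^j\,g(x,y^{i+1})>0\qquad\text{for }x\in\operatorname{conv}\{z^a,\dots,z^{j-1}\}. \tag{4.4}$$

In particular, $I_j\cap W\neq\emptyset$. This settles the case $q=0$.

Let $q\ge1$. For each $j\in W$ with $j>a$, choose $h(j)\in I_j\cap W$ with the largest weight $\mu^j_i$. At a point $x$ as in (4.4), we have $G(x)>0$, and every constraint function is at most $G(x)$. Dividing (4.4) by $\mu^j_{h(j)}$ gives

$$-(m-1)G(x)<g(x,y^{h(j)+1})\le G(x).$$

Since $a\le h(j)<j$, the set $H$ of all values $h(j)$ is tame. Hence $|H|\le P$.

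Cut $W$ immediately after each element of $H$. This gives at most $P+1$ blocks. In each such block $W'$, only the last element can belong to $H$. If $j\in W'$ and $j>a$, then $h(j)\in H$ and $h(j)<j$, so $h(j)\notin W'$. Consequently $|I_j\cap W'|\le q-1$. For $j=a$, the intersection is empty. The induction hypothesis applies to every $W'$, and $|W|\le(P+1)^q$ follows. $\square$

We bound the size of tame sets by combining two standard devices, packing and volume growth.

**Lemma 4.3.** *Let $B$ be the unit ball of a normed space of finite dimension $\nu\ge1$, and let $R\ge2$, $A\ge1$, $d\ge1$. Let $\xi_1,\dots,\xi_N\in RB$, and let $f_1,\dots,f_N$ be polynomials of degree at most $d$ such that*

$$|f_s|\le A\ \text{ on }K_s:=\operatorname{conv}\{\xi_1,\dots,\xi_s\}+B,\qquad f_s(\xi_s)-f_s(\xi_t)\ge1\ \text{ for }t>s .$$

*Then $N\le C\,d^{4\nu}\log R$, where $C$ depends only on $\nu$ and $A$.*

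**Proof.** We divide the indices into phases, the first starting at $1$. Suppose a phase starts at $s_0$, and put $K=K_{s_0}$. By John's theorem, there are affine coordinates in which $D\subset K\subset\nu D$, where $D$ is the Euclidean unit ball. The phase continues while $\xi_s\in K+d^{-2}D$. The first index for which this fails starts the next phase.

*Length of a phase.* For $s\ge s_0$ we have $|f_s|\le A$ on $K$. By repeated use of (2.2), all derivatives of $f_s$ of order $i$ along unit vectors are bounded on $K$ by $(2d^2)^iA$. Taylor expansion from the nearest point of $K$ gives

$$\|\nabla f_s\|\le2d^2A\sum_{i\ge0}\frac{2^i}{i!}\le15Ad^2\qquad\text{on }K+d^{-2}D .$$

So the points of one phase are at mutual distance at least $1/(15Ad^2)$. They lie in $(\nu+1)D$, and hence there are at most $C_1d^{2\nu}$ of them.

*Number of phases.* Let $\xi=\xi_{s_1}$ start the next phase. There is a linear form $\ell$ of Euclidean norm one with $\ell(\xi)>\max_K\ell+d^{-2}$. Put $\theta=d^{-2}/(2\nu+1)$. On the set $(1-\theta)\xi+\theta K\subset K_{s_1}$, we have

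$$\ell>\max_K\ell+(1-\theta)d^{-2}-2\nu\theta\ge\max_K\ell .$$

This set is therefore disjoint from $K$, and $\operatorname{vol}K_{s_1}\ge(1+\theta^\nu)\operatorname{vol}K_{s_0}$. Ratios of volumes do not depend on the coordinates, and

$$\operatorname{vol}B\le\operatorname{vol}K_s\le(R+1)^\nu\operatorname{vol}B.$$

So there are at most $C_2d^{2\nu}\log R$ phases. $\square$

We can now prove the main result. It does not use $(H_0)$.

**Theorem 4.4.** *Assume $(H_1)$, and let $g$ have rank at most $r$, where $2\le r<\infty$. Let $0<\varepsilon\le L/2$. In a least-norm run of (OAS), let $J$ be a block with $\rho(x^k)>\varepsilon$ and $\varepsilon_k\le\gamma\varepsilon/2$ for all $k\in J$. Then*

$$|J|\le C\Big(\log\frac L\varepsilon\Big)^{\min\{n,\,r-1\}},$$

*where $C$ depends only on $r$ and $\gamma$.*

**Proof.** By (3.1), Lemma 4.1 applies. Take the $z^k$ so close to the $x^k$ that

$$\rho(z^k)>\varepsilon,\qquad g(z^k,y^{k+1})>\tfrac\gamma2G(z^k)\qquad(k\in J).$$

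Let $H\subset J$ be tame. For $h\in H$, define a point of $E$ and a linear form on $E$ by

$$\xi_h=\frac{g(z^h,\cdot)}{G(z^h)},\qquad f_h(\xi)=\frac2\gamma\,\xi(y^{h+1}).$$

We check the hypotheses of Lemma 4.3.

- By (2.1), $\|\xi_h\|\le L/\varepsilon$.
- For $k>h$ in $H$, we have $f_h(\xi_h)>1$ and $f_h(\xi_k)\le0$.
- For $k\le h$ in $H$, (4.3) gives $|f_h(\xi_k)|\le2m/\gamma$. On the unit ball of $E$, we have $|f_h|\le2/\gamma$.

So Lemma 4.3 applies with $d=1$, $\nu\le r$, $R=L/\varepsilon$ and $A=2r/\gamma$. It gives $|H|\le C'\log(L/\varepsilon)$, with $C'$ depending only on $r$ and $\gamma$. Lemma 4.2 finishes the proof. $\square$

**Remark 4.5.** Take $\varepsilon_k=0$.

(i) In an infinite run, the theorem gives $\min_{i\le k}\rho(x^i)=O(\exp(-ck^{1/m}))$ for some $c>0$. Under $(H_0)$ the run is bounded by Theorem 3.2, so the same estimate holds for $G$. Infeasibility is the only error to be measured, since every iterate lies in the set $\mathcal M$ from the proof of Lemma 2.3.

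(ii) Under $(H_1)$(a), solvability of the subproblems can be guaranteed without changing the bound. Run (OAS) with $T+\alpha I$ for any $\alpha>0$. Each subproblem then has a unique solution, and a point with $\rho\le\varepsilon$ appears within $C\log^m(L/\varepsilon)+1$ iterations, however small $\alpha$ is. Under $(H_0)$, Lemma 2.3 shows that these points approach $S^*$ as $(\alpha,\varepsilon)\to(0,0)$. No relation between $\alpha$ and $\varepsilon$ is needed.

The exponent in Theorem 4.4 is optimal for every $n$ and $r$.

**Theorem 4.6.** *Fix $n\ge1$, $2\le r<\infty$ and $\gamma\in(0,1]$. There is $c>0$ such that, for all small $\varepsilon$, there is a problem with the following properties. The operator and the constraints are affine, the rank is at most $r$, $L=1$, and $(H_0)$ and $(H_1)$ hold. Some run with $\varepsilon_k=0$ has uniquely solvable subproblems and $\rho(x^k)>\varepsilon$ during its first $N$ iterations, where*

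$$N\ge c\,\log^m(1/\varepsilon)\quad\text{if }\gamma<1,\qquad N\ge c\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^m\quad\text{if }\gamma=1 .$$

**Proof.** We work in $\mathbb R^m$. Any further variables are left unconstrained, and $T$ acts on them as the identity.

Let $M\ge2$ be an integer and let $\Lambda\ge2m$. Put $a_l=\Lambda^{-l}$ for $1\le l<M$, and $a_M=0$. Order both $\{1,\dots,M\}^m$ and $\mathbb R^m$ lexicographically, with the last coordinate the most significant. For $\sigma>0$ and $t\in\{1,\dots,M\}^m$, consider the system

$$x\ge0,\qquad\sum_{i=1}^m a_{s_i}x_i\ge\sigma\quad\text{for all }s<t. \tag{4.5}$$

We claim that it has a lexicographically least solution $x(t)$, and that

$$x_i(t)\le\sigma\Lambda^{t_i-1}\qquad(1\le i\le m). \tag{4.6}$$

If $t_m>1$, the constraint $s=(M,\dots,M,t_m-1)$ forces $x_m\ge\sigma\Lambda^{t_m-1}$. Give $x_m$ this value, or the value $0$ if $t_m=1$. All constraints with $s_m<t_m$ then hold. Those with $s_m=t_m$ form a system of the same kind in $m-1$ variables, with right-hand side $\sigma-a_{t_m}x_m\in(0,\sigma]$. When $m=1$ there are no such constraints. The claim follows by induction on $m$.

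Now put $\sigma=\Lambda^{-M}$ and $N=M^m-1$. Let $t^1<\dots<t^N$ be the vectors other than $(M,\dots,M)$. For $\beta\in(0,1]$, take as constraint functions $-x_1,\dots,-x_m$, which form the initial set, and

$$g_k(x)=\beta^k\Big(\sigma-\sum_ia_{t^k_i}x_i\Big),\qquad1\le k\le N .$$

These constraints are feasible, have rank at most $m+1$, and satisfy (2.1) with $L=1$.

Let $T\equiv(\eta^{m-1},\dots,\eta,1)$ with $\eta>0$. Then $(H_0)$ and $(H_1)$ hold. There are finitely many polyhedra (4.5), each lies in the nonnegative orthant, and each has finitely many vertices. So for small $\eta$, the point $x(t)$ is the unique minimizer of $\langle T,\cdot\rangle$ over (4.5), for every $t$.

Put $x^k=x(t^k)$. By (4.6), $\|x^k\|\le1$ and

$$g_k(x^k)\ge\beta^k\sigma(1-m/\Lambda),\qquad g_j(x^k)\le\beta^{k+1}\sigma\quad(j>k).$$

All other constraints hold at $x^k$. Hence $g_k$ is an admissible choice in Step 2 whenever $1-m/\Lambda\ge\gamma\beta$. We choose the parameters as follows.

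- If $\gamma<1$, take $\beta=1$ and $\Lambda=2m/(1-\gamma)$.
- If $\gamma=1$, take $\Lambda=2mM^m$ and $\beta=1-m/\Lambda$.

In both cases $\beta^N\ge1/2$, so $\rho(x^k)\ge\Lambda^{-M}/8$ for $k\le N$. Take the largest $M$ with $\Lambda^{-M}/8>\varepsilon$. It has order $\log(1/\varepsilon)$ in the first case and $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ in the second. $\square$

For bounded runs, smoothness in $x$ can take the place of finite rank.

**Theorem 4.7.** *Assume $(H_1)$, and let $g$ have any rank. Consider an infinite, bounded least-norm run with $\varepsilon_k=0$, and put $v_k=\min_{i\le k}G(x^i)$.*

*(i) If $g$ is $C^\infty$ in $x$, then $v_k=O(k^{-q})$ for every $q>0$.*

*(ii) If $g$ is analytic in $x$, then $v_k=O\big(\exp(-ck^{1/(4n^2+2n)})\big)$ for some $c>0$.*

*The constants depend on $g$, $\gamma$, a bound on the iterates and, in (i), $q$.*

**Proof.** We take $r=\infty$, so $m=n$. Since the run does not stop, $v_k>0$.

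Let $X$ be a cube containing all points within distance $2$ of the iterates. Let $\Lambda\ge1$ bound both $|g(\cdot,y)|$ and its Lipschitz constant on $X$, for all $y$. Fix $k$ and $0<\varepsilon<\min\{v_k,1/2\}$. Choose $d=d(\varepsilon)\ge1$ such that each $g(\cdot,y)$ is within $\gamma\varepsilon/8$ on $X$ of a polynomial $p_y$ of degree at most $d$.

Apply Lemma 4.1 to $J=\{1,\dots,k\}$. Take the $z^i$ within distance $1$ of the $x^i$, and so close that $G(z^i)>\varepsilon$ and $g(z^i,y^{i+1})>\gamma G(z^i)/2$.

Let $H\subset J$ be tame. Split it into $O(\log(1/\varepsilon))$ classes of the form

$$H_v=\{h\in H\mid v<G(z^h)\le2v\},\qquad v=\varepsilon,2\varepsilon,4\varepsilon,\dots$$

Let $B$ be the Euclidean ball of radius $\varepsilon/\Lambda$ about the origin. Fix $h\in H_v$. By (4.3) and the convexity of $G$,

$$|g(\cdot,y^{h+1})|\le2nv\qquad\text{on }\operatorname{conv}\{z^i\mid i\in H_v,\ i\le h\}.$$

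On the sum of this hull and $B$, it follows that $|p_{y^{h+1}}|\le(2n+2)v$. For $i>h$ in $H_v$,

$$p_{y^{h+1}}(z^h)-p_{y^{h+1}}(z^i)\ge\frac{\gamma v}2-\frac{\gamma\varepsilon}4\ge\frac{\gamma v}4 .$$

Apply Lemma 4.3 in $\mathbb R^n$, with unit ball $B$, to the points $z^h$ and the polynomials $4p_{y^{h+1}}/(\gamma v)$. Here $A=8(n+1)/\gamma$ and $R=O(1/\varepsilon)$. We obtain $|H_v|=O(d^{4n}\log(1/\varepsilon))$. Summing over the classes and using Lemma 4.2,

$$k\le C\big(d(\varepsilon)^{4n}\log^2(1/\varepsilon)\big)^n .$$

By Section 2.3, we may take $d(\varepsilon)=O(\varepsilon^{-\eta})$ for every $\eta>0$ in case (i), and $d(\varepsilon)=O(\log(1/\varepsilon))$ in case (ii). Letting $\varepsilon\uparrow\min\{v_k,1/2\}$ gives both assertions. $\square$

Example 3.3 shows that boundedness of the run cannot be replaced by $(H_0)$ in Theorem 4.7. The next example shows that the smoothness hypothesis and the rule for breaking ties cannot simply be dropped.

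**Example 4.8.** In $\mathbb R^2$, put $x^k=(1/k,1/k^2)$ and $\delta_k=1/(k(k+1))$. Let $C_k$ be the closed convex hull of $\{x^i\mid i\ge k\}$, and let

$$\ell_k(a,b)=\delta_k^2-\big(b-2a/k+1/k^2\big).$$

Then $\ell_k(x^i)=\delta_k^2-(1/i-1/k)^2$. This equals $\delta_k^2$ for $i=k$ and is nonpositive otherwise.

(i) Let $T\equiv(-1,0)$. With the index set of Example 3.3, take

$$g_0=\operatorname{dist}(\cdot,C_1),\qquad g_k=\max\big\{\ell_k,\ \tfrac12\delta_k^2\operatorname{dist}(\cdot,C_{k+1})\big\},\qquad g_\infty=\max\{-b,0\}.$$

Start from $g_0$. If $\Omega^k$ is defined by $g_0,\dots,g_{k-1}$, then $x^k\in\Omega^k\subset C_k$, so $x^k$ is the unique solution of $(P^k)$. Since $\operatorname{diam}C_1<2$, the unique most violated constraint at $x^k$ is $g_k$. This is a bounded least-norm run with $G(x^k)=\delta_k^2\sim k^{-4}$. Thus a fixed dimension alone does not give the rates of Theorems 4.4 and 4.7.

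(ii) Let $T\equiv0$. Take only the affine constraints $\ell_k$ and $\ell_\infty=-b$, which have rank $3$, and start from $\ell_\infty$. The same sequence is then a run of (OAS), though not a least-norm run, and again $G(x^k)=\delta_k^2$.

## 5 Unbounded solution sets

Theorem 4.4 produces nearly feasible points without $(H_0)$, but we used $(H_0)$ to conclude that they approach $S^*$. We now show that mere solvability is insufficient for that conclusion, whichever method is used.

Let $n=3$, $Y=[0,1]$ and $T\equiv(0,1,0)$. Let $\mathcal G$ be the class of functions $g\in C^\infty(\mathbb R^3\times Y)$ that are affine in $x$ and for which

$$\operatorname{val}(g):=\min\{x_2\mid x\in\Omega\}$$

is attained. These functions have rank at most $4$.

**Definition 5.1.** An *oracle method* makes a sequence of queries, each determined by a random seed $\omega$ and the earlier answers. There are three kinds of query:

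- $(Q_1)$ given $y$, obtain the function $g(\cdot,y)$;
- $(Q_2)$ given $x$, obtain the set of maximizers of $g(x,\cdot)$;
- $(Q_3)$ given $x$ and $\lambda>0$, obtain the minimizer of $\lambda G+\frac12\|\cdot-x\|^2$.

After the $k$-th answer, the method outputs a real number $t_k$, determined by the seed and the answers so far. We assume that $t_k$ is jointly measurable in $(g,\omega)$. The computation between queries is otherwise unrestricted.

**Theorem 5.2.** *For every oracle method and every $\delta>0$, there is $g\in\mathcal G$ such that*

$$\mathbb P\Big(\big|\liminf_kt_k-\operatorname{val}(g)\big|<\tfrac12\Big)\le\delta .$$

*In particular, taking $t_k=x^k_2$, no oracle method generates points with $\operatorname{dist}(x^k,S^*)\to0$ almost surely for all $g\in\mathcal G$.*

For comparison, Ryu, Liu and Yin [14] recover the optimal value as a lower limit under assumptions that include strong duality. Zhang et al. [19] prove an obstruction for zero-respecting methods with a fixed number of iterations. Questions of computability in the limit are studied systematically in [8]. Step 3 below adapts the classical category argument for functions of the first Baire class.

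**Proof.** *Step 1: the instances.* Fix an integer $M\ge2/\delta$. For $v\in\{1,\dots,M\}^{\mathbb N}$ and $s\in(0,1)$, put $s_j=2^{-j}\lfloor2^js\rfloor$ and

$$\ell_{3j-2}=v_j-x_1/j-x_2,\qquad\ell_{3j-1}=s_j-x_3,\qquad\ell_{3j}=x_3-s_j-2^{-j}.$$

Fix smooth functions $\beta_i\ge0$ supported in $(1/(i+1),1/i)$, with maximum $1$. Fix weights $w_i>0$ with $\sum_iw_i\|\beta_i\|_{C^i}<\infty$. Set

$$g(x,y)=\sum_iw_i\beta_i(y)\ell_i(x).$$

Then $g$ is smooth, $G=\max\{0,\sup_iw_i\ell_i\}$, and

$$\Omega=\{x\mid x_3=s,\ x_2\ge v_j-x_1/j\ \text{ for all }j\}.$$

Let $\bar v=\limsup_jv_j$. Every feasible point has $x_2\ge\bar v$. There is $j_0$ with $v_j\le\bar v$ for $j\ge j_0$, so the point $(Mj_0,\bar v,s)$ is feasible. Hence $g\in\mathcal G$ and $\operatorname{val}(g)=\bar v$.

*Step 2: each answer uses finitely much information.* Say that $(v',s')$ *agrees with $(v,s)$ up to $N$* if $v'_j=v_j$ and $s'_j=s_j$ for $j\le N$. The two series defining $g$ then share their first $3N$ terms. Their remaining terms are bounded in absolute value by $\tau_N(1+\|x\|)$, where $\tau_N\to0$ independently of the parameters.

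Call an answer *stable* if, for some $N$, it is the same for all parameters that agree with $(v,s)$ up to $N$. Answers to $(Q_1)$ are stable, since each $y$ lies in the support of at most one $\beta_i$.

Let $s$ be irrational, and let $x_3\ne s$. Then $G(x)>0$, so the answer to $(Q_2)$ at $x$ is stable.

Let $z$ be the answer to $(Q_3)$ at $x$. We claim that $G(z)>0$. Otherwise $z\in\Omega$, and $z_3=s$. Each constraint involving $x_3$ is strictly satisfied at $z$, and $w_i\to0$. Hence $G(z+te_3)=o(|t|)$ as $t\to0$. Moving $z_3$ slightly towards $x_3$ would then decrease $\lambda G+\frac12\|\cdot-x\|^2$, a contradiction. So $G(z)>0$. For large $N$, agreement up to $N$ therefore leaves $G$ unchanged near $z$. By convexity, this answer is stable as well.

Now fix $v$ and $\omega$. Call an irrational $s$ *exceptional* if some queried point has third coordinate $s$. For such an $s$, let the first query of this kind be the $k$-th. The earlier answers are stable, so for some $N$ the $k$-th query is the same for all $s'$ with $s'_N=s_N$. The triple $(k,N,s_N)$ thus determines $s$. So there are only countably many exceptional $s$. For every other irrational $s$, all answers are stable.

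From now on, let $s$ be uniform on $(0,1)$ and independent of $\omega$. By Fubini's theorem and dominated convergence, for each $k$,

$$\mathbb P\big(t_k(v',s,\omega)\ne t_k(v,s,\omega)\big)\to0\qquad\text{as }v'\to v$$

in the product topology. Hence each function

$$p_{i,N}(v):=\mathbb P\big(t_k\ge i-\tfrac12\ \text{ for all }k\ge N\big)$$

is an infimum of continuous functions, and so is upper semicontinuous. Put $q_i=\sup_Np_{i,N}$. This is the probability that $t_k\ge i-\frac12$ for all large $k$.

*Step 3: a category argument.* We construct compact sets $\Sigma_M\supset\dots\supset\Sigma_1$. Each $\Sigma_i$ consists of the sequences that begin with a fixed finite word and continue with symbols in $\{1,\dots,i\}$. Let $\Sigma_M$ be the whole space.

Suppose $\Sigma_i$ is given. The continuity points of an upper semicontinuous function on $\Sigma_i$ form a residual set. So do the sequences containing $i$ infinitely often. By Baire's theorem, we can choose $v^i\in\Sigma_i$ with $\limsup_jv^i_j=i$ at which all the restrictions $p_{i,N}|_{\Sigma_i}$ are continuous. Then $q_i|_{\Sigma_i}$ is lower semicontinuous at $v^i$. If $i>1$, define $\Sigma_{i-1}\subset\Sigma_i$ by an initial word of $v^i$ so long that

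$$q_i\ge q_i(v^i)-1/M\qquad\text{on }\Sigma_{i-1}.$$

Let $\pi_i$ be the probability that $|\liminf_kt_k-i|<\frac12$ when $v=v^i$. Clearly $q_M(v^M)\ge\pi_M$. On the event defining $\pi_{i-1}$, we have $t_k\ge i-\frac32$ for all large $k$, but $t_k<i-\frac12$ infinitely often. Therefore

$$q_{i-1}(v^{i-1})\ge\pi_{i-1}+q_i(v^{i-1})\ge\pi_{i-1}+q_i(v^i)-1/M .$$

Adding these inequalities and using $q_1\le1$ gives $\sum_i\pi_i\le2$. So $\pi_i\le\delta$ for some $i$. By Fubini's theorem, there is a fixed $s$ for which the probability over $\omega$ alone is at most $\delta$. The instance $(v^i,s)$ proves the theorem. $\square$

## 6 Concluding remarks

For constraints of finite rank, a bounded solution set does replace compactness, as Burachik and Lopes intended. With least-norm solutions, the scheme then reaches accuracy $\varepsilon$ after adding only polylogarithmically many constraints, without dropping any. Example 3.3 and Theorem 5.2 show that neither finite rank nor boundedness of the solution set can simply be removed from the convergence statement.

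The iteration bounds have limits. They count subproblems and ignore the work needed to solve them. They control the best iterate of each block, and we have not proved such a rate for the last iterate. The constant in Theorem 4.4 grows at least exponentially with $r$ in our proof, so the result is informative for fixed rank and high accuracy.

Two quantitative questions remain open. When the most violated constraint is found exactly, Theorems 4.4 and 4.6 differ by a power of $\log\log(1/\varepsilon)$. For analytic constraints, we do not know whether the exponent $4n^2+2n$ in Theorem 4.7 can be lowered to $n$.
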